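\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[scale=0.8]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Nonlinear Acceleration with Two Iterates Recovers Nesterov's Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Nonlinear Acceleration combines past iterates so as to minimize a weighted norm of the residual. When two iterates are kept, it has the form of Nesterov's method, with a momentum chosen by least squares. We ask which momentum comes out. We answer exactly when the spectral measure of the initial residual has a density proportional to $\lambda^{s-1}(1-\lambda)^t$ on $[0,1]$. This family covers power laws, the one-dimensional Poisson equation and large square random least squares. The momentum is $(k+t)/(k+s)$ at odd steps and $k/(k+s+t)$ at even steps. On a power law, Anderson acceleration of depth one is therefore Nesterov's method, iterate for iterate. The minimized residual has a product formula, and its square decays like $k^{-3s/2}$, against $k^{-s}$ without acceleration and $k^{-2s}$ with full memory. We also determine the role of the weight. In particular, the Type-II method decreases the objective polynomially faster than the Type-I method, although the latter is the one that minimizes it.
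\end{abstract}

\section{Introduction}
Let $g$ be a map whose fixed point $x^*$ we want to compute, for instance a gradient step on a convex function $f$. A cheap way to speed up the iteration $x_{k+1}=g(x_k)$ is to add momentum,
\begin{equation}\label{eq:momentum}
\begin{cases}
x_{k+1}=g(y_k),\\
y_{k+1}=x_{k+1}+m_k(x_{k+1}-x_k),
\end{cases}
\qquad m_0=0.
\end{equation}
Nesterov's method \cite{nesterov} fixes the coefficients in advance. In its usual form \cite{su},
\begin{equation}\label{eq:nesterov}
m_k=\frac{k}{k+s},
\end{equation}
where the friction parameter $s$ is most often set to $3$.

Nonlinear acceleration computes the coefficients from the iterates. Anderson acceleration \cite{anderson} takes the affine combination of the last $N$ residuals with the smallest Euclidean norm. The Generalized Nonlinear Acceleration (GNA) algorithm of Scieur \cite{scieur} uses a weighted norm $\|\cdot\|_W$ instead. Suitable weights give the Type-I method of Fang and Saad \cite{fang} and the symmetric rank-$k$ update. With $N=2$ and unit mixing, all these methods have the form \eqref{eq:momentum}. The analogy with Nesterov's method is a starting point of \cite{scieur}, and it suggests a question.
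\begin{center}
\emph{Which momentum does GNA choose, and how does this choice depend on the weight?}
\end{center}

With unlimited memory and an affine map $g$, nonlinear acceleration is a Krylov method \cite{walker,scieur}, and orthogonal polynomials describe it. Once old iterates are discarded, that description is lost. Toth and Kelley \cite{toth} showed that limited memory retains the contraction factor of $g$. Garner, Lerman and Zhang \cite{garner} improved this factor for symmetric problems, and Lerman and Zhang \cite{lerman} characterized when a given memory improves it from every starting point. These results concern geometric rates. They give no decay when the spectrum of the iteration matrix reaches $1$, and they do not identify the coefficients.

Less is known about the coefficients. De Sterck and He optimized a stationary version of the method \cite{dh1}, and observed that the true coefficients keep oscillating \cite{dh2}. De Sterck, He and Krzysik \cite{dhk} derived recurrences for the residual polynomials in terms of the coefficients. Chen, Jiang and Vuik \cite{chen} studied the method as an adaptive momentum scheme through differential equations.

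For other algorithms, sharp sublinear rates come from a model of the spectrum. Beta laws and power laws are the standard models, both in inverse problems \cite{brakhage} and in average-case analysis \cite{pedregosa,paquette,cunha,velikanov,bach}. That literature treats prescribed coefficients, steepest descent and conjugate gradients. The work closest to ours is that of Kindermann \cite{kindermann}, who expressed the residuals of \eqref{eq:nesterov} through Gegenbauer polynomials. We know of no such description, and of no sharp rate in these models, for a sliding-window Anderson method.

\textbf{Contributions.} We solve GNA with two iterates exactly for every Beta law. The momentum is an explicit rational function of $k$ on each parity, and equals \eqref{eq:nesterov} on a power law (Theorem~\ref{thm:momentum}). The exponent of convergence is exactly $3/2$ times that of the plain iteration, whereas full memory doubles it (Theorem~\ref{thm:rate}). Multiplying the weight by the Hessian adds one to the friction. This separates the Type-I and Type-II methods by a power of $k$, and tells which powers of the Hessian reach the optimal rate with two iterates (Corollary~\ref{cor:types}). The main observation is that the integrand of the least-squares optimality condition is the derivative of a square.

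\textbf{Paper Organization.} Section~\ref{sec:gna} recalls the algorithm. Sections~\ref{sec:coef} and~\ref{sec:rate} give its coefficients and its rate. Sections~\ref{sec:nesterov} and~\ref{sec:qn} draw the consequences for the classical methods, and Section~\ref{sec:examples} treats three examples. Proofs are in Appendix~\ref{app:proofs}, and the classical facts they use are in Appendix~\ref{app:jacobi}.

\subsection{Notations and Assumptions}
The map $g$ is affine on $\mathbb{R}^d$,
\[
g(x)=G(x-x^*)+x^*,\qquad G=G^T,\qquad 0\preceq G\prec I.
\]
We put $A=I-G$, so that $g$ is a unit gradient step on $f(x)=\frac12(x-x^*)^TA(x-x^*)$. A \emph{weight} is a symmetric matrix $W\succeq0$ that commutes with $G$, and $\|v\|_W^2=v^TWv$.

We write $(x)_n=x(x+1)\cdots(x+n-1)$. The symbol $\sim$ means that a ratio tends to $1$. The symbol $\asymp$ means that, for large $k$, it stays between two positive constants, which may depend on the parameters of the Beta laws involved.

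\subsection{Residual and Spectral Profile}
The residuals are
\[
r_{k+1}=x_{k+1}-y_k=-\nabla f(y_k),\qquad\text{so that}\qquad f(y_k)=\tfrac12\|r_{k+1}\|_{A^{-1}}^2.
\]
We assume $\|r_1\|_W>0$. The \emph{spectral measure} $\mu_W$ is the probability measure on the eigenvalues of $A$ defined by
\begin{equation}\label{eq:measure}
r_1^TW\varphi(A)r_1=\|r_1\|_W^2\int\varphi(\lambda)\,d\mu_W(\lambda)\qquad\text{for every polynomial }\varphi.
\end{equation}
For $s>0$ and $t>-1$, let $\B_{s,t}$ be the Beta law
\[
d\B_{s,t}(\lambda)=\frac{\Gamma(s+t+1)}{\Gamma(s)\Gamma(t+1)}\,\lambda^{s-1}(1-\lambda)^t\,d\lambda,\qquad 0<\lambda<1.
\]
We say that $\mu_W$ has \emph{profile $(s,t)$ up to order $n$} if its moments of order at most $n$ are those of $\B_{s,t}$. The case $t=0$ is a \emph{power law}.

Our statements about the first $K$ steps need a profile up to order $2K$. By Gauss quadrature, every such profile occurs in dimension $K+1$. Statements with $k\to\infty$ are about explicit sequences that do not depend on $K$. They also describe a single problem in infinite dimension, since the proofs use only \eqref{eq:measure} and the recurrence of the residuals. For example, take for $A$ the multiplication by $\lambda$ on $L^2(0,1)$, with $g(x)=Gx+r_1$, $y_0=0$ and $r_1(\lambda)^2=\lambda^{s}(1-\lambda)^t$. Then $\mu_{A^{-1}}=\B_{s,t}$, and $f(y_k)$ stands for the optimality gap $\frac12\|r_{k+1}\|^2_{A^{-1}}$.

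\section{Generalized Nonlinear Acceleration with Two Iterates}\label{sec:gna}
GNA stores past points in a matrix $Y$ and their residuals in a matrix $R$. It returns $(Y-PR)\gamma_W$, where $\gamma_W$ minimizes $\|R\gamma\|_W$ subject to $\mathbf{1}^T\gamma=1$. We run it online with two columns and with $P=-I$, the mixing used without line search in \cite{scieur}.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: Two-point GNA}

\textbf{Data:} a point $y_0$ and a weight $W$. Set $y_1=x_1=g(y_0)$ and $r_1=x_1-y_0$.

For $k=1,2,\ldots$
\begin{enumerate}
\item Compute $x_{k+1}=g(y_k)$ and $r_{k+1}=x_{k+1}-y_k$.
\item Minimize the $W$-norm of $\bar r_{k+1}=r_{k+1}+m_k(r_{k+1}-r_k)$, that is, set
\begin{equation}\label{eq:ls}
m_k=-\frac{r_{k+1}^TW(r_{k+1}-r_k)}{\|r_{k+1}-r_k\|_W^2}.
\end{equation}
\item Extrapolate, $y_{k+1}=x_{k+1}+m_k(x_{k+1}-x_k)$.
\end{enumerate}
\end{minipage}}
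\end{center}

Here $R=[r_k,r_{k+1}]$, $\gamma_W=(-m_k,1+m_k)^T$ and $\bar r_{k+1}=R\gamma_W$. A step is \emph{well defined} when the denominator in \eqref{eq:ls} is positive.

\subsection{Choice of \texorpdfstring{$W$}{W}}
Three weights from \cite{scieur} need no additional call to $g$. We normalize their signs, which does not affect \eqref{eq:ls}.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & $W$ & $W(r_{k+1}-r_k)$\\
\midrule
Type-II (Anderson) & $I$ & $r_{k+1}-r_k$\\
Type-I (``good'' Anderson) & $A^{-1}$ & $y_{k-1}-y_k$\\
SR-1 & $GA^{-1}$ & $x_k-x_{k+1}$\\
\bottomrule
\end{tabular}
\end{center}
In quasi-Newton terms, these are the two Broyden updates and the symmetric rank-one update, applied at each step to the matrix $-I$ with the latest secant.

\subsection{Polynomial Notation}
Since $g$ is affine, $r_2=Gr_1$ and $r_{k+2}=G\bar r_{k+1}$. Hence $r_{k+1}=p_k(A)r_1$ and $\bar r_{k+1}=q_k(A)r_1$, where $p_0=q_0=1$ and, for $k\ge1$,
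\begin{equation}\label{eq:poly}
p_k=(1-\lambda)q_{k-1},\qquad \delta_k=p_k-p_{k-1},\qquad q_k=p_k+m_k\delta_k.
\end{equation}
We have $p_k(0)=q_k(0)=1$ and $\delta_k(0)=0$. By \eqref{eq:measure}, step $k$ is well defined if $\int\delta_k^2\,d\mu_W>0$, and then $m_k$ is the only solution of
\begin{equation}\label{eq:normal}
\int q_k\delta_k\,d\mu_W=0.
\end{equation}
This equation is nonlinear in the earlier coefficients, and it involves all of them.

\section{Coefficients of Two-Point GNA}\label{sec:coef}
For a Beta profile, the whole system \eqref{eq:normal} has an explicit solution.

\begin{theorem}\label{thm:momentum}
Suppose that $\mu_W$ has profile $(s,t)$ up to order $2K$. Then the first $K$ steps of Algorithm~1 are well defined, and for $1\le k\le K$,
\begin{equation}\label{eq:m}
m_k=m_k(s,t):=
\begin{cases}
\dfrac{k+t}{k+s}&\text{if $k$ is odd},\\[2ex]
\dfrac{k}{k+s+t}&\text{if $k$ is even}.
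\end{cases}
\end{equation}
\end{theorem}

We denote by $a_k$ and $b_k$ the numerator and the denominator in \eqref{eq:m}. The proof, in Appendix~\ref{app:momentum}, shows that the polynomials built with these coefficients satisfy
\begin{equation}\label{eq:square}
\frac{d}{d\lambda}\Big[\lambda^{s-1}(1-\lambda)^{t+1}\delta_k^2\Big]=-b_k\,\lambda^{s-1}(1-\lambda)^t\,q_k\delta_k.
\end{equation}
The bracket vanishes at $0$ and at $1$, which gives \eqref{eq:normal}.

The residuals can also be written down. Let $J_n^{(\alpha,\beta)}(\lambda)=P_n^{(\alpha,\beta)}(1-2\lambda)/P_n^{(\alpha,\beta)}(1)$ be the Jacobi polynomial normalized to equal $1$ at $\lambda=0$.

\begin{proposition}\label{prop:jacobi}
Let $\alpha=(s-1)/2$ and $\beta=(t-1)/2$. The polynomials \eqref{eq:poly} with coefficients \eqref{eq:m} are
\[
p_{2n}=(1-\lambda)^nJ_n^{(\alpha,\beta)},\qquad p_{2n+1}=(1-\lambda)^{n+1}J_n^{(\alpha,\beta+1)}.
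\]
\end{proposition}

See Appendix~\ref{app:propjacobi} for the proof. The power of $1-\lambda$ is present for any coefficients, and is the memory effect of \cite{dhk}. The other factor should be compared with the full-memory polynomial, which is $J_k^{(s,t)}$. Keeping two iterates halves the degree of the Jacobi polynomial, and it also halves the shifted parameters $s+1$ and $t+1$.

\section{Rate of Convergence}\label{sec:rate}
\subsection{No Memory and Full Memory}
Two classical values serve as references. Put $c_{s,t}=\Gamma(s+t+1)/\Gamma(t+1)$. After $k$ plain iterations, the squared residual has been multiplied by
\begin{equation}\label{eq:gd}
\int(1-\lambda)^{2k}\,d\B_{s,t}=\frac{(t+1)_{2k}}{(s+t+1)_{2k}}\sim c_{s,t}\,2^{-s}\,k^{-s}.
\end{equation}
The best Krylov method, and hence the combination $R\gamma_W$ formed with full memory, achieves (Appendix~\ref{app:jacobi})
\begin{equation}\label{eq:krylov}
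\min_{\substack{\deg\varphi\le k\\ \varphi(0)=1}}\int\varphi^2\,d\B_{s,t}=\frac{k!\,(t+1)_k}{(s+1)_k(s+t+1)_k}\sim c_{s,t}\,\Gamma(s+1)\,k^{-2s}.
\end{equation}

\subsection{Exact Rate of Two-Point GNA}
\begin{theorem}\label{thm:rate}
Suppose that $\mu_W$ has profile $(s,t)$ up to order $2K$, and let
\begin{equation}\label{eq:F}
F_k=\prod_{j=1}^k\Big(1-\frac{s}{b_j}\Big)\Big(1-\frac{s}{2j+s+t-1}\Big),\qquad F_0=1.
\end{equation}
Then, for $1\le k\le K$, Algorithm~1 satisfies
\[
\frac{\|\bar r_{k+1}\|_W^2}{\|r_1\|_W^2}=F_k,\qquad F_k\le\frac{\|r_{k+1}\|_W^2}{\|r_1\|_W^2}\le F_{k-1}.
\]
Moreover,
\begin{equation}\label{eq:Fasym}
F_k\sim c_{s,t}\,\frac{\Gamma\big(\frac{s+1}{2}\big)}{\sqrt\pi}\;k^{-3s/2}.
\end{equation}
\end{theorem}

The theorem is proved in Appendix~\ref{app:rate}. Up to a constant, $F_k$ is the geometric mean of \eqref{eq:gd} and \eqref{eq:krylov}. The number of steps needed to multiply the squared residual by $\varepsilon$ is of order $\varepsilon^{-1/s}$ without acceleration, $\varepsilon^{-2/(3s)}$ with two iterates, and $\varepsilon^{-1/(2s)}$ with full memory.

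\subsection{Rate in Other Norms}
The norm of interest need not be the one that the algorithm minimizes. If $V$ is a second weight, then $\|r_{k+1}\|_V^2=\|r_1\|_V^2\int p_k^2\,d\mu_V$.

\begin{theorem}\label{thm:norms}
Let $p_k$ be given by \eqref{eq:poly} and \eqref{eq:m}. For all $\sigma>0$ and $\tau>-1$,
\[
\int p_k^2\,d\B_{\sigma,\tau}\asymp
\begin{cases}
k^{-\sigma-s/2}&\text{if } s<2\sigma,\\
k^{-2\sigma}\log k&\text{if } s=2\sigma,\\
k^{-2\sigma}&\text{if } s>2\sigma.
\end{cases}
\]
Consequently, if $\mu_W=\B_{s,t}$ and $\mu_V=\B_{\sigma,\tau}$, Algorithm~1 with weight $W$ stays within a constant factor of the best Krylov method in the norm $\|\cdot\|_V$ if and only if $s>2\sigma$.
\end{theorem}

Appendix~\ref{app:norms} derives this from Proposition~\ref{prop:jacobi} by standard estimates. For $t=0$, the three regimes are those that appear in the analysis of Nesterov's method \cite{kindermann,cunha,bach}. The new point is that they govern a nonlinear method. Optimality in a norm requires a friction above $2\sigma$, and minimizing that same norm produces the friction $\sigma$. Thus, on a Beta profile, two-point GNA can be optimal only in a norm that it does not minimize.

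\section{Connections with Nesterov Acceleration}\label{sec:nesterov}
For $t=0$, the two cases of \eqref{eq:m} merge into \eqref{eq:nesterov}.

\begin{corollary}
If $\mu_W$ has profile $(s,0)$ up to order $2K$, then Algorithm~1 and Nesterov's method with friction $s$ generate the same points $x_k$ and $y_k$ for all $k\le K+1$.
\end{corollary}

The usual sequence $k/(k+3)$ is therefore what Anderson acceleration computes when the initial gradient has spectral density $3\lambda^2$. For a general $t$, we have $m_km_{k+1}=1-2s/k+O(k^{-2})$, so the friction averaged over two steps is still $s$.

The Type-I and Type-II coefficients, taken together, characterize the Beta profiles.

\begin{proposition}\label{prop:converse}
Let $s>0$ and $t>-1$. The following are equivalent.
\begin{enumerate}
\item The measure $\mu_I$ has profile $(s+1,t)$ up to order $2K$.
\item The first $K$ steps of the Type-I and Type-II methods started at $y_0$ are well defined, with coefficients $m_k(s,t)$ and $m_k(s+1,t)$ respectively.
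\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:converse}. In particular, the two methods follow Nesterov's method forever, with frictions $s$ and $s+1$, if and only if $\mu_I$ is the power law $\B_{s+1,0}$.

\section{Connections with Anderson and Quasi-Newton Methods}\label{sec:qn}
We now fix a problem and vary the weight. Suppose that $\mu_{A^{-1}}=\B_{\omega,t}$, so that gradient descent has $f(y_k)\asymp k^{-\omega}$. By \eqref{eq:measure}, multiplying a weight by $A$ adds one to the first parameter of the profile, and multiplying it by $G$ adds one to the second. The profiles of Type-I, SR-1 and Type-II are thus $(\omega,t)$, $(\omega,t+1)$ and $(\omega+1,t)$, and the profile of $A^j$ is $(\omega+j+1,t)$. Theorem~\ref{thm:norms} with $\sigma=\omega$ and $\sigma=\omega+1$, together with \eqref{eq:gd} and \eqref{eq:krylov}, gives the following.

\begin{corollary}\label{cor:types}
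If $\mu_{A^{-1}}=\B_{\omega,t}$, the exact orders of convergence are
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Method & $f(y_k)$ & $\|\nabla f(y_k)\|^2$\\
\midrule
Gradient descent & $k^{-\omega}$ & $k^{-\omega-1}$\\
Two-point Type-I and SR-1 & $k^{-3\omega/2}$ & $k^{-(3\omega+2)/2}$\\
Two-point Type-II & $k^{-\min\{2\omega,\,(3\omega+1)/2\}}$ & $k^{-(3\omega+3)/2}$\\
Best Krylov method for each criterion & $k^{-2\omega}$ & $k^{-2\omega-2}$\\
\bottomrule
\end{tabular}
\end{center}
except that Type-II has $f(y_k)\asymp k^{-2}\log k$ when $\omega=1$. For $j\ge-1$, the weight $W=A^j$ attains the optimal order $f(y_k)\asymp k^{-2\omega}$ if and only if $j>\omega-1$.
\end{corollary}

The Type-I coefficient minimizes $f$ on the line through $y_{k-1}$ and $y_k$. Nevertheless, Type-II is faster in $f$ for every $\omega$. It gains a factor $\sqrt k$ when $\omega>1$, and it has the order of conjugate gradients when $\omega<1$. The limited-memory experiments of \cite{scieur}, which use larger windows, also show an advantage for Type-II.

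For $1<\omega<4/3$, the distance $\|y_0-x^*\|$ is finite and yet Type-I does not reach $f(y_k)=O(k^{-2})$. On the other hand, a fixed friction $s$ adds at most $s/2$ to the exponent of gradient descent, while the friction of Algorithm~1 grows with $\omega$. As a result, Type-II is polynomially faster than Nesterov's method with $s=3$ as soon as $\omega>2$.

\textbf{Scope.} The results require a Beta profile on the whole interval $[0,1]$, which corresponds to the step size $1/L$ for an $L$-smooth quadratic. We do not know whether the exponent $3s/2$ persists for measures that resemble a Beta law only near zero. Larger windows are not covered, and neither are BFGS and DFP, whose preconditioner $P$ is not scalar.

\section{Examples}\label{sec:examples}
\subsection{The Poisson Equation}
Consider $Ax=e_1$ with $A=\frac14\operatorname{tridiag}(-1,2,-1)$ of size $d$, and start at $y_0=0$. Then $g$ is the Jacobi iteration with damping $1/2$, and $r_1=e_1$. The measure $\mu_I$ is the $d$-point Gauss rule for the density proportional to $\sqrt{\lambda(1-\lambda)}$, so it has profile $(3/2,1/2)$ up to order $2d-1$. For every $k<d$, Anderson acceleration therefore uses
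\[
m_k=\frac{2k+1}{2k+3}\quad(k\text{ odd}),\qquad m_k=\frac{k}{k+2}\quad(k\text{ even}).
\]
Here $F_k\sim\pi^{-1}\Gamma(1/4)\,k^{-9/4}$, while damped Jacobi has order $k^{-3/2}$ and GMRES has order $k^{-3}$. The table lists the first steps for $d\ge5$, computed directly from \eqref{eq:ls}, with trailing zeros omitted. The values agree with \eqref{eq:m} and \eqref{eq:F}.
\begin{center}
\begin{tabular}{cllll}
\toprule
$k$ & $r_{k+1}$ & $m_k$ & $\bar r_{k+1}$ & $\|\bar r_{k+1}\|^2$\\
\midrule
1 & $(2,1)/4$ & $3/5$ & $(1,2)/5$ & $1/5$\\
2 & $(4,5,2)/20$ & $1/2$ & $(1,5,3)/20$ & $7/80$\\
3 & $(7,14,11,3)/80$ & $7/9$ & $(0,7,10,4)/60$ & $11/240$\\
4 & $(7,24,31,18,4)/240$ & $2/3$ & $(-7,36,89,72,20)/720$ & $11/384$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Random Least Squares and Alternating Projections}
\begin{proposition}\label{prop:random}
Let $0\prec A\preceq I$ be random matrices of size $d\to\infty$ whose empirical eigenvalue distributions converge weakly, in probability, to $\B_{\nu,\tau}$. Let $y_0-x^*$ be uniform on the unit sphere and independent of $A$. Put $(s,t)=(\nu+1,\tau)$ for Type-I, $(\nu+1,\tau+1)$ for SR-1, and $(\nu+2,\tau)$ for Type-II. Then, for each fixed $k$, the first $k$ steps are well defined with probability tending to one, and in probability
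\[
m_k\to m_k(s,t),\qquad
\frac{f(y_k)}{f(y_0)}\to\int p_k^2\,d\B_{\nu+1,\tau},\qquad
\frac{\|\nabla f(y_k)\|^2}{\|\nabla f(y_0)\|^2}\to\int p_k^2\,d\B_{\nu+2,\tau},
\]
where $p_k$ is the polynomial of Proposition~\ref{prop:jacobi}.
\end{proposition}

The proof is in Appendix~\ref{app:random}. The proposition applies to two standard models.
\begin{itemize}
\item \emph{Least squares with a square Gaussian matrix $M$ and step $1/L$.} Here $A=M^TM/\|M\|_2^2$, and the limit is $\B_{1/2,1/2}$ \cite{mp,geman}.
\item \emph{Alternating projections} between two independent uniformly distributed $d$-dimensional subspaces of $\mathbb{R}^{2d}$. Here $G$ is the product of the two orthogonal projectors, as a map of the first subspace into itself. The limit is the arcsine law $\B_{1/2,-1/2}$ \cite{wachter}.
\end{itemize}
Both models have $\omega=3/2$. The limiting objective values of gradient descent, Type-I (or SR-1), Type-II and conjugate gradients are respectively of order
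\[
k^{-3/2},\qquad k^{-9/4},\qquad k^{-11/4},\qquad k^{-3}.
\]
On least squares, the limiting momentum of Anderson acceleration is $(2k+1)/(2k+5)$ at odd steps, and Nesterov's usual $k/(k+3)$ at even steps.

\begin{thebibliography}{99}
\bibitem{anderson} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12, 1965.
\bibitem{bach} F.~Bach. On the effectiveness of the $z$-transform method in quadratic optimization. arXiv:2507.03404, 2025.
\bibitem{brakhage} H.~Brakhage. On ill-posed problems and the method of conjugate gradients. In \emph{Inverse and Ill-Posed Problems}. Academic Press, 1987.
\bibitem{chen} K.~Chen, Y.~Jiang and K.~Vuik. The dynamical anatomy of Anderson acceleration: from adaptive momentum to variable-mass ODEs. arXiv:2512.21269, 2025.
\bibitem{cunha} L.~Cunha, G.~Gidel, F.~Pedregosa, D.~Scieur and C.~Paquette. Only tails matter: average-case universality and robustness in the convex regime. \emph{ICML}, 2022.
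\bibitem{dh1} H.~De Sterck and Y.~He. On the asymptotic linear convergence speed of Anderson acceleration, Nesterov acceleration, and nonlinear GMRES. \emph{SIAM J. Sci. Comput.}, 43, 2021.
\bibitem{dh2} H.~De Sterck and Y.~He. Linear asymptotic convergence of Anderson acceleration: fixed-point analysis. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.
\bibitem{dhk} H.~De Sterck, Y.~He and O.~A. Krzysik. Anderson acceleration as a Krylov method with application to convergence analysis. \emph{J. Sci. Comput.}, 99, 2024.
\bibitem{dunkl} C.~F. Dunkl and Y.~Xu. \emph{Orthogonal Polynomials of Several Variables}. Cambridge University Press, 2nd edition, 2014.
\bibitem{fang} H.~Fang and Y.~Saad. Two classes of multisecant methods for nonlinear acceleration. \emph{Numer. Linear Algebra Appl.}, 16, 2009.
\bibitem{garner} C.~Garner, G.~Lerman and T.~Zhang. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490, 2023, revised 2025.
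\bibitem{geman} S.~Geman. A limit theorem for the norm of random matrices. \emph{Ann. Probab.}, 8, 1980.
\bibitem{kindermann} S.~Kindermann. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. \emph{Inverse Problems}, 37, 2021. arXiv:2101.08168.
\bibitem{lerman} G.~Lerman and T.~Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
\bibitem{mp} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1, 1967.
\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.
\bibitem{paquette} C.~Paquette, B.~van Merri\"enboer, E.~Paquette and F.~Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. \emph{Found. Comput. Math.}, 23, 2023.
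\bibitem{pedregosa} F.~Pedregosa and D.~Scieur. Acceleration through spectral density estimation. \emph{ICML}, 2020.
\bibitem{scieur} D.~Scieur. Generalized framework for nonlinear acceleration. arXiv:1903.08764, 2019.
\bibitem{su} W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{toth} A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration. \emph{SIAM J. Numer. Anal.}, 53, 2015.
\bibitem{velikanov} M.~Velikanov and D.~Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{wachter} K.~W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 8, 1980.
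\bibitem{walker} H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point iterations. \emph{SIAM J. Numer. Anal.}, 49, 2011.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}
In this appendix, $p_k$, $q_k$ and $\delta_k$ are \emph{defined} by \eqref{eq:poly} with $m_k=a_k/b_k$ from \eqref{eq:m}. Since $m_k>0$ for $k\ge1$, all three have degree exactly $k$. Checking both parities gives
\begin{equation}\label{eq:ab}
a_k+b_k=2k+s+t,\quad a_k+a_{k+1}=2k+t+1,\quad b_k=a_{k+1}+s-1,\quad b_{k+1}=a_k+s+1.
\end{equation}
We write
\[
u=1-\lambda,\qquad \D=2\lambda u\,\frac{d}{d\lambda},\qquad \av{\varphi}=\int\varphi\,d\B_{s,t}.
\]

\subsection{Proof of Theorem \ref{thm:momentum}}\label{app:momentum}
\begin{lemma}\label{lem:diff}
For $k\ge1$,
\begin{align}
\D p_k&=a_k\,u\,\delta_k-(2k-a_k)\lambda p_k,\label{eq:Dp}\\
\D\delta_k&=\big((t+1)\lambda-(s-1)u\big)\delta_k-b_k\lambda q_k,\label{eq:Dd}\\
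\D q_k&=a_{k+1}(q_k-p_k)-2k\lambda q_k.\label{eq:Dq}
\end{align}
The last identity also holds for $k=0$.
\end{lemma}

\begin{proof}
For $k=0$, both sides of \eqref{eq:Dq} vanish. For $k=1$, we have $p_1=u$, $\delta_1=-\lambda$ and $b_1q_1=(s+1)u-(t+1)\lambda$. Both sides of \eqref{eq:Dp} and of \eqref{eq:Dd} then equal $-2\lambda u$.

Assume \eqref{eq:Dp} and \eqref{eq:Dd} at index $k$. We prove \eqref{eq:Dq} at index $k$, then the first two identities at index $k+1$. We drop the index $k$ and mark the index $k+1$ by a superscript $+$.

Since $bq=bp+a\delta$,
\begin{align*}
b\,\D q&=ab\,u\delta-(2k-a)b\lambda p+a\big((t+1)\lambda-(s-1)u\big)\delta-a\lambda(bp+a\delta)\\
&=a(b-s+1)\,u\delta+a(t+1-a)\lambda\delta-2kb\lambda p.
\end{align*}
By \eqref{eq:ab}, $b-s+1=a^+$ and $t+1-a=a^+-2k$. As $u+\lambda=1$, we obtain $b\,\D q=a^+a\delta-2k\lambda bq$. This is \eqref{eq:Dq}, because $a\delta=b(q-p)$.

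Next, $p^+=uq$ gives $q-p=\delta^++\lambda q$. Using $\D u=-2\lambda u$ and \eqref{eq:Dq},
\begin{equation}\label{eq:Dpplus}
\D p^+=u\,\D q-2\lambda p^+=a^+u\delta^+-(2k+2-a^+)\lambda p^+,
\end{equation}
which is \eqref{eq:Dp} at index $k+1$.

Finally, substitute $au\delta=bu(q-p)=bu\delta^++b\lambda p^+$ and $p=p^+-\delta^+$ in \eqref{eq:Dp}. This gives
\[
\D p=\big(bu+(2k-a)\lambda\big)\delta^++(a+b-2k)\lambda p^+.
\]
Subtracting from \eqref{eq:Dpplus},
\[
\D\delta^+=\big((a^+-b)u-(2k-a)\lambda\big)\delta^+-(a+b+2-a^+)\lambda p^+.
\]
By \eqref{eq:ab}, $a^+-b=1-s$, $2k-a=a^+-t-1$ and $a+b+2-a^+=b^+$. Hence
\[
\D\delta^+=\big((t+1)\lambda-(s-1)u\big)\delta^+-\lambda(a^+\delta^++b^+p^+),
\]
which is \eqref{eq:Dd} at index $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:momentum}]
On $(0,1)$, identity \eqref{eq:Dd} gives
\[
\big(\lambda^{s-1}u^{t+1}\delta_k^2\big)'=\lambda^{s-2}u^t\,\delta_k\Big[\D\delta_k+\big((s-1)u-(t+1)\lambda\big)\delta_k\Big]=-b_k\lambda^{s-1}u^t\,q_k\delta_k,
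\]
which is \eqref{eq:square}. The function $\lambda^{s-1}u^{t+1}\delta_k^2$ is $O(\lambda^{s+1})$ at $0$, because $\delta_k(0)=0$. It tends to zero at $1$, because $t>-1$. Therefore
\begin{equation}\label{eq:orth}
\av{q_k\delta_k}=0\qquad\text{for all }k\ge1.
\end{equation}
Let $k\le K$, and suppose that the algorithm used the coefficients \eqref{eq:m} before step $k$. Then $r_k=p_{k-1}(A)r_1$ and $r_{k+1}=p_k(A)r_1$. The polynomials $\delta_k^2$ and $q_k\delta_k$ have degree $2k\le2K$, so
\[
\int\delta_k^2\,d\mu_W=\av{\delta_k^2}>0,\qquad\int q_k\delta_k\,d\mu_W=\av{q_k\delta_k}=0.
\]
Step $k$ is thus well defined, and $a_k/b_k$ is the solution of \eqref{eq:normal}. The theorem follows by induction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:jacobi}}\label{app:propjacobi}
\begin{proof}
The formulas hold for $p_0=1$ and $p_1=u$. For $k\ge1$, the recurrence \eqref{eq:poly} reads
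\[
b_kp_{k+1}=u\big((a_k+b_k)p_k-a_kp_{k-1}\big).
\]
If $k=2n$, then $a_k=2n$ and $b_k=2(n+\alpha+\beta+1)$. For the proposed polynomials, the recurrence is \eqref{eq:cont1} multiplied by $2u^{n+1}$. If $k=2n+1$, then $a_k=2(n+\beta+1)$ and $b_k=2(n+\alpha+1)$, and the recurrence is \eqref{eq:cont2} multiplied by $2u^{n+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Define $F_k=\av{q_k^2}$ and $H_k=\av{\lambda q_k^2}$. By Theorem~\ref{thm:momentum} and the moment assumption, the two ratios in the statement equal $F_k$ and $\av{p_k^2}$. By \eqref{eq:orth}, $\av{p_k^2}=F_k+m_k^2\av{\delta_k^2}\ge F_k$, and $\av{p_k^2}=\av{u^2q_{k-1}^2}\le F_{k-1}$. It remains to prove \eqref{eq:F} and \eqref{eq:Fasym}.

We use two facts. First, \eqref{eq:orth} gives
\begin{equation}\label{eq:qp}
\av{q_kp_k}=F_k\quad(k\ge0),\qquad\av{q_kp_{k-1}}=F_k\quad(k\ge1).
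\end{equation}
Second, integrating $(\lambda^su^{t+1}\varphi)'$ over $(0,1)$ gives, for every polynomial $\varphi$,
\begin{equation}\label{eq:parts}
\av{\D\varphi}=2(t+1)\av{\lambda\varphi}-2s\av{u\varphi}.
\end{equation}

Take $\varphi=q_k^2$. By \eqref{eq:Dq} and \eqref{eq:qp}, the left side of \eqref{eq:parts} is $-4kH_k$. The right side is $2(t+1)H_k-2s(F_k-H_k)$. Thus
\begin{equation}\label{eq:H}
H_k=\frac{s\,F_k}{2k+s+t+1}\qquad(k\ge0).
\end{equation}

Now take $k\ge1$ and $\varphi=q_kq_{k-1}$, and put $Z=\av{\lambda\varphi}$. Since $uq_{k-1}=p_k$, the relations \eqref{eq:qp} give
\[
\av{u\varphi}=F_k,\qquad\av{\varphi}=F_k+Z,\qquad\av{q_{k-1}\delta_k}=\av{uq_{k-1}^2}-F_{k-1}=-H_{k-1}.
\]
Writing $q_k=p_{k-1}+(1+m_k)\delta_k$ in $\av{\varphi}$, we get
\begin{equation}\label{eq:Z1}
Z=F_{k-1}-F_k-(1+m_k)H_{k-1}.
\end{equation}
Identity \eqref{eq:Dq} at indices $k$ and $k-1$ gives
\[
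\av{q_{k-1}\D q_k}=-a_{k+1}m_kH_{k-1}-2kZ,\qquad\av{q_k\D q_{k-1}}=(a_k-2k+2)Z.
\]
By \eqref{eq:parts}, these two terms sum to $2(t+1)Z-2sF_k$. Hence
\begin{equation}\label{eq:Z2}
2sF_k-a_{k+1}m_kH_{k-1}=(4k+2t-a_k)Z.
\end{equation}

Put $a=a_k$ and $e=b_k-s$, both positive. By \eqref{eq:ab}, $a_{k+1}=e+1$ and $a+e=2k+t$, so that $4k+2t-a=a+2e$. Let $\Delta=(e+s)(a+e+s-1)$. Then \eqref{eq:H} reads $H_{k-1}/b_k=sF_{k-1}/\Delta$. Eliminating $Z$ between \eqref{eq:Z1} and \eqref{eq:Z2},
\[
(a+2e+2s)F_k=\frac{F_{k-1}}{\Delta}\Big[(a+2e)\big(\Delta-s(a+e+s)\big)+sa(e+1)\Big].
\]
We have
\[
\Delta-s(a+e+s)=e(a+e-1)+s(e-1),\qquad(a+2e)(e-1)+a(e+1)=2e(a+e-1).
\]
The bracket therefore equals $(a+2e+2s)\,e\,(a+e-1)$, and
\[
\frac{F_k}{F_{k-1}}=\frac{e(a+e-1)}{\Delta}=\frac{b_k-s}{b_k}\cdot\frac{2k+t-1}{2k+s+t-1}.
\]
This proves \eqref{eq:F}. Separating odd and even indices,
\[
F_k=\frac{(\frac12)_{\lceil k/2\rceil}}{(\frac{s+1}2)_{\lceil k/2\rceil}}\cdot\frac{(\frac t2+1)_{\lfloor k/2\rfloor}}{(\frac{s+t}2+1)_{\lfloor k/2\rfloor}}\cdot\frac{(\frac{t+1}2)_k}{(\frac{s+t+1}2)_k}.
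\]
Since $(x)_n/(y)_n\sim n^{x-y}\,\Gamma(y)/\Gamma(x)$,
\[
F_k\sim\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi}\cdot\frac{\Gamma(\frac{s+t+1}2)\Gamma(\frac{s+t}2+1)}{\Gamma(\frac{t+1}2)\Gamma(\frac t2+1)}\cdot2^s\,k^{-3s/2}.
\]
By the duplication formula, the middle factor is $2^{-s}c_{s,t}$. This proves \eqref{eq:Fasym}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norms}}\label{app:norms}
\begin{proof}
Let $n=\lfloor k/2\rfloor$ be large. By Proposition~\ref{prop:jacobi}, $p_k^2=u^{2\lceil k/2\rceil}J_n^2$, where $J_n$ has parameters $(\alpha,\beta)$ or $(\alpha,\beta+1)$. These parameters exceed $-1$, and $2\alpha+1=s$. The maximum of $|J_n|$ on $[0,1]$ grows at most polynomially, so the interval $[1/2,1]$ contributes an exponentially small amount.

On $[0,1/2]$, put $\lambda=\sin^2(\theta/2)$ with $0\le\theta\le\pi/2$. The measure $\B_{\sigma,\tau}$ is then comparable to $\theta^{2\sigma-1}d\theta$, and $u^k\le e^{-k\theta^2/\pi^2}$. By Appendix~\ref{app:jacobi}, $J_n^2\le C$ for $\theta\le1/n$, and $J_n^2\le C(n\theta)^{-s}$ for $1/n\le\theta\le\pi/2$. Hence
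\begin{equation}\label{eq:upper}
\int p_k^2\,d\B_{\sigma,\tau}\le Cn^{-2\sigma}+Cn^{-s}\int_{1/n}^{\infty}\theta^{2\sigma-s-1}e^{-k\theta^2/\pi^2}\,d\theta.
\end{equation}

For the lower bound, fix $T\ge1$ such that the error term in \eqref{eq:darboux} is at most $1/4$ in absolute value on $[T/n,\pi/2]$. Cover $[T/n,n^{-1/2}]$ by consecutive half-periods of the cosine in \eqref{eq:darboux}, starting at $T/n$. On two thirds of each of them, the cosine is at least $1/2$ in absolute value, so that $J_n^2\ge c(n\theta)^{-s}$. On each of them, $\theta$ varies by a bounded factor, and $u^{k+1}$ is bounded below because $\theta=O(n^{-1/2})$. Therefore
\begin{equation}\label{eq:lower}
\int p_k^2\,d\B_{\sigma,\tau}\ge c\,n^{-s}\int_{T/n}^{n^{-1/2}}\theta^{2\sigma-s-1}\,d\theta.
\end{equation}
The right sides of \eqref{eq:upper} and \eqref{eq:lower} both have order $n^{-\sigma-s/2}$ if $s<2\sigma$, order $n^{-2\sigma}\log n$ if $s=2\sigma$, and order $n^{-2\sigma}$ if $s>2\sigma$. The last assertion of the theorem follows from Theorem~\ref{thm:momentum} and from \eqref{eq:krylov} with parameters $(\sigma,\tau)$.
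\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}
\begin{proof}
Let $\tilde q_k$ and $\tilde\delta_k$ be the polynomials built with the parameters $(s+1,t)$. Put
\[
\psi_0=1,\qquad\psi_{2k-1}=q_k\delta_k/\lambda,\qquad\psi_{2k}=\tilde q_k\tilde\delta_k.
\]
Each $\psi_j$ is a polynomial of degree exactly $j$. The measure $\B_{s+1,t}$ is proportional to $\lambda\,\B_{s,t}$, so \eqref{eq:orth} gives $\int\psi_j\,d\B_{s+1,t}=0$ for all $j\ge1$. Statement~1 is therefore equivalent to
\begin{equation}\label{eq:psi}
\int\psi_j\,d\mu_I=0\qquad(1\le j\le2K).
\end{equation}
Likewise, $\mu_I$ is proportional to $\lambda\,\mu_{A^{-1}}$. Suppose that both runs have the stated coefficients before step $k$. Then the stated values at step $k$ solve \eqref{eq:normal} if and only if \eqref{eq:psi} holds for $j=2k-1$ (Type-I) and $j=2k$ (Type-II). Thus statement~2 implies statement~1.

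Conversely, assume statement~1. The denominators at step $k$ are positive multiples of $\int(\delta_k^2/\lambda)\,d\mu_I$ and $\int\tilde\delta_k^2\,d\mu_I$. These integrals equal the corresponding ones against $\B_{s+1,t}$, so they are positive. Statement~2 follows by induction on $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}\label{app:random}
\begin{proof}
Let $v=y_0-x^*$. Conditionally on $A$, the variable $v^TA^jv$ has mean $\operatorname{Trace}(A^j)/d$ and variance at most $2/d$. It therefore converges in probability to the $j$-th moment of $\B_{\nu,\tau}$. Since $r_1=-Av$, the measures $\mu_{A^{-1}}$, $\mu_{GA^{-1}}$ and $\mu_I$ are obtained by multiplying the spectral measure of $v$ by $\lambda$, $\lambda(1-\lambda)$ and $\lambda^2$, and normalizing. Their moments converge in probability to those of $\B_{\nu+1,\tau}$, $\B_{\nu+1,\tau+1}$ and $\B_{\nu+2,\tau}$.

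By \eqref{eq:normal}, the $k$-th coefficient of the run is a quotient of two polynomials in the earlier coefficients and in the first $2k$ moments of $\mu_W$. At the limiting values, the denominator is $\av{\delta_k^2}>0$ and the quotient is $m_k(s,t)$, by \eqref{eq:orth}. Induction on $k$ and the continuous mapping theorem show that the steps are well defined with probability tending to one and that the coefficients converge. The two normalized errors are polynomials in these coefficients and in finitely many moments of $\mu_{A^{-1}}$ and $\mu_I$, so they converge as well.
\end{proof}

\section{Elements of the Theory of Jacobi Polynomials}\label{app:jacobi}
The following facts are classical. Throughout, $\alpha,\beta>-1$ are fixed, and $P_n^{(\alpha,\beta)}(1)=(\alpha+1)_n/n!\asymp n^\alpha$.

\subsection{Contiguous Relations}
In our normalization, \cite[(18.9.5) and (18.9.6)]{dlmf} read
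\begin{align}
(n+\alpha+\beta+1)J_n^{(\alpha,\beta+1)}&=(2n+\alpha+\beta+1)J_n^{(\alpha,\beta)}-nJ_{n-1}^{(\alpha,\beta+1)},\label{eq:cont1}\\
(n+\alpha+1)J_{n+1}^{(\alpha,\beta)}&=(2n+\alpha+\beta+2)(1-\lambda)J_n^{(\alpha,\beta+1)}-(n+\beta+1)J_n^{(\alpha,\beta)}.\label{eq:cont2}
\end{align}
In the variable $\sqrt{1-\lambda}$, they form the recurrence of the generalized Gegenbauer polynomials \cite{dunkl}. The link between the scheme \eqref{eq:momentum} and orthogonal polynomials in this variable is due to Kindermann \cite{kindermann}.

\subsection{The Krylov Minimum}
The polynomial $J_k^{(s,t)}(\lambda)={}_2F_1(-k,k+s+t+1;s+1;\lambda)$ is orthogonal to all polynomials of lower degree for the density $\lambda^s(1-\lambda)^t$. It is therefore the minimizer in \eqref{eq:krylov}, and the minimum equals
\[
\av{J_k^{(s,t)}}={}_3F_2(-k,\,k+s+t+1,\,s;\;s+1,\,s+t+1;\;1)=\frac{k!\,(t+1)_k}{(s+1)_k(s+t+1)_k},
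\]
by the Pfaff--Saalsch\"utz summation \cite[(16.4.3)]{dlmf}.

\subsection{Asymptotics}
By \cite[Theorems 7.32.1 and 7.32.2]{szego}, the maximum of $|P_n^{(\alpha,\beta)}|$ on $[-1,1]$ is $O(n^{\max\{\alpha,\beta,-1/2\}})$, and $P_n^{(\alpha,\beta)}(\cos\theta)=O(n^\alpha)$ for $0\le\theta\le1/n$. By \cite[Theorem 8.21.13]{szego}, uniformly for $1/n\le\theta\le\pi/2$,
\begin{equation}\label{eq:darboux}
P_n^{(\alpha,\beta)}(\cos\theta)=\frac{\cos\Big(\big(n+\frac{\alpha+\beta+1}2\big)\theta-\frac{(2\alpha+1)\pi}4\Big)+O\big(\frac1{n\theta}\big)}{\sqrt{\pi n}\,\big(\sin\frac\theta2\big)^{\alpha+1/2}\big(\cos\frac\theta2\big)^{\beta+1/2}}.
\end{equation}

\end{document}
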